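# An elementary proof of the scenario tree bound for dynamic portfolio problems under model risk

Claude

*Autonomous unpublished manuscript*

Kuhn, Parpas, Rustem and Fonseca (2009) showed that the solution of a barycentric scenario tree approximation can be turned into a feasible strategy for a multistage stochastic program under model risk, with no increase in worst-case cost. Their theorem assumes bounded, serially independent returns and convex cost and constraint functions, in which a decision may multiply only later returns. Its proof rests on a Lagrangian reformulation and on two conditional independence properties taken from earlier work. We give a short, self-contained proof of the full theorem that uses no duality. The new strategy is a finite convex combination of the tree decisions, so convexity bounds its cost and constraint functions path by path. The conditional expected value constraints then follow from a sign argument at each node of the tree.

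## 1 INTRODUCTION

An investor who trades $N$ assets at $H$ dates observes, at date $h$, a vector $\boldsymbol\xi_h\in\mathbb R^N$ of returns and then takes a decision $\boldsymbol x_h\in\mathbb R^{n_h}$. Random objects are printed in bold type. We write $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_H)$ and $\boldsymbol x=(\boldsymbol x_1,\dots,\boldsymbol x_H)$, and a superscript $h$ denotes the history up to date $h$. The investor's information is the filtration $\mathbb F=\{\mathcal F_h\}_{h=1}^H$, where $\mathcal F_h=\sigma(\boldsymbol\xi^h)$, and we put $\mathcal F=\mathcal F_H$.

The underlying probability measure is only known to lie in a nonempty set $\mathcal A$ of rival models. Let $X(\mathbb F)$ be the set of $\mathbb F$-adapted strategies that are non-negative and essentially bounded under every model. The investor's problem is:

$$
\begin{aligned}
\underset{\boldsymbol x\in X(\mathbb F)}{\text{minimize}}\quad&\sup_{P\in\mathcal A}\mathrm E_P\big(c(\boldsymbol x,\mathrm E_P(\boldsymbol x))\big)\\
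\text{s.t.}\quad&\mathrm E_P\big(f_h(\boldsymbol x,\boldsymbol\xi)\mid\mathcal F_h\big)\le0\quad P\text{-a.s.}\quad\forall P\in\mathcal A,\ h=1,\dots,H
\end{aligned}
\tag{$\mathcal P$}
$$

Kuhn *et al* (2009), hereafter KPRF, show that this format covers worst-case variance minimization with a return target and transaction costs. They replace $\boldsymbol\xi$ by a finitely supported process $\boldsymbol\xi^u$ and obtain a finite-dimensional problem $\mathcal P^u$. Their main result, Theorem 5.4, holds under the convexity, boundedness and serial independence conditions recalled in Section 2. It states that if $\boldsymbol x^u$ attains a finite minimum in $\mathcal P^u$, then $\hat{\boldsymbol x}=\mathrm E_P(\boldsymbol x^u\mid\mathcal F)$ does not depend on $P$, is feasible in $\mathcal P$ and satisfies:

$$
\inf\mathcal P\le\sup_{P\in\mathcal A}\mathrm E_P\big(c(\hat{\boldsymbol x},\mathrm E_P(\hat{\boldsymbol x}))\big)\le\inf\mathcal P^u
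\tag{1.1}
$$

The published proof is indirect. It extends an argument of Wright (1994) to rewrite both problems as unconstrained min–max problems. It then transfers primal strategies from the tree to the original process and dual strategies in the opposite direction, using two conditional independence properties for whose proof it refers to Kuhn (2008). Feasibility is deduced at the end from the finiteness of a supremum over multipliers. KPRF trace this argument to Kuhn (2008, 2009). The decision rule $\hat{\boldsymbol x}$ appears for a single model in Kuhn *et al* (2008a), and the treatment of products of decisions and returns comes from Kuhn *et al* (2008b). These papers are the closest earlier work.

Several other ideas used below are also known. Moving probability mass to vertices in order to bound a convex expectation is the Edmundson–Madansky method (Madansky (1959)). Frauendorfer (1996) developed it for scenario trees, and Maggioni and Spinelli (2027) survey the subject. Convex combinations of the decisions on a tree of extreme scenarios are used in robust control by Scokaert and Mayne (1998). Transferring a strategy between two processes by conditional expectation is standard in the theory of the nested distance, see Pflug and Pichler (2012) and Backhoff *et al* (2017).

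The contribution of this paper is a direct proof of the theorem of KPRF, under their assumptions. We write $\hat{\boldsymbol x}$ as a finite sum whose weights are products of one factor per stage. All the conclusions are read off from this product, using only the definition of convexity and basic rules for conditional expectations. The main simplification concerns the conditional constraints. Each node of the tree contributes to them a term of constant sign, and feasibility in $\mathcal P^u$ determines that sign. We are not aware of an earlier proof along these lines.

Section 2 states the assumptions and describes the tree. Section 3 contains the whole proof. Section 4, which is not needed for the proof, examines the one step that uses serial independence.

## 2 SCENARIO TREE APPROXIMATION

Let $\Xi$ be the state space of $\boldsymbol\xi$, let $\Xi_h$ be its projection on stage $h$, and let $X$ be the non-negative orthant in which the strategies take their values. With $\otimes$ denoting the dyadic product, define:

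$$
\Phi(x,\xi)=\big(x,\ \xi,\ (x_i\otimes\xi_j)_{1\le i<j\le H}\big)
$$

The assumptions of KPRF are as follows:

- (C1) $c\colon X\times X\to\mathbb R$ is convex and continuous in its first argument;
- (C2) $f_h=\phi_h\circ\Phi$ for each $h$, where $\phi_h$ is continuous and has convex components;
- (C3) $\Xi$ is a compact polyhedron, and $\boldsymbol\xi_1,\dots,\boldsymbol\xi_H$ are independent under each $P\in\mathcal A$.

KPRF phrase (C2) in terms of a convex function of $(1,x)\otimes(1,\xi)$ that ignores the blocks $x_i\otimes\xi_j$ with $i\ge j$. Apart from the constant 1, the remaining blocks are those of $\Phi$, so the two conditions agree. KPRF also take $\mathcal A$ to be a finite set of mutually equivalent measures. We will not need this.

The tree grows from the empty history $z^0$. At each node $z^{h-1}$, the set $\Xi_h$ is partitioned into finitely many simplices, not necessarily closed. The partition may depend on the node, but not on the model. The children of $z^{h-1}$ are the histories $z^h=(z^{h-1},z_h)$ in which $z_h$ is a vertex of one of these simplices. The nodes $z=z^H$ are called scenarios. As in KPRF, they are understood to lie in $\Xi$, which is automatic if $\Xi$ is the product of the $\Xi_h$. We write $z\succeq\nu$ if scenario $z$ passes through node $\nu$.

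Given $z^{h-1}$ and $\xi_h\in\Xi_h$, take the simplex that contains $\xi_h$. Let $q_h(z^h,\xi_h)$ be the barycentric weight of the vertex $z_h$ in the representation of $\xi_h$, and let it be zero if $z_h$ is not a vertex of that simplex. This is the mass that formula (5.1) of KPRF assigns to $z_h$. The weights are non-negative and measurable in $\xi_h$. Summing over the children of $z^{h-1}$ gives:

$$
\sum_{z_h}q_h(z^h,\xi_h)=1,\qquad\sum_{z_h}q_h(z^h,\xi_h)\,z_h=\xi_h
\tag{2.1}
$$

Given $\boldsymbol\xi$, the process $\boldsymbol\xi^u$ moves through the tree with these transition probabilities. In other words, its joint law with $\boldsymbol\xi$ is defined, for every $P\in\mathcal A$, by:

$$
P(\boldsymbol\xi^u=z\mid\mathcal F)=\pi(z,\boldsymbol\xi),\qquad\text{where}\quad\pi(z,\xi)=\prod_{k=1}^Hq_k(z^k,\xi_k)
\tag{2.2}
$$

We denote by $\pi_h(z^h,\xi)$ the product of the first $h$ factors, with $\pi_0=1$. It depends on $\xi$ only through $\xi^h$.

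Problem $\mathcal P^u$ is problem $\mathcal P$ with $\boldsymbol\xi^u$ in place of $\boldsymbol\xi$, and with the filtration $\mathbb F^u$ given by $\mathcal F^u_h=\sigma(\boldsymbol\xi^{u,h})$ in place of $\mathbb F$. A strategy $\boldsymbol x^u\in X(\mathbb F^u)$ assigns a decision to each node. Thus $\boldsymbol x^u=x^u(\boldsymbol\xi^u)$, where:

$$
x^u(z)=\big(x^u_1(z^1),\dots,x^u_H(z^H)\big)
$$

We set the decision to zero at nodes that have probability zero under all models, so that $x^u(z)\ge0$ for every scenario.

## 3 PROOF OF THE BOUND

For $\boldsymbol x^u\in X(\mathbb F^u)$ and $\xi\in\Xi$, define:

$$
\hat x(\xi)=\sum_z\pi(z,\xi)\,x^u(z)
\tag{3.1}
$$

We begin with a deterministic statement about this sum.

**LEMMA 3.1** *Assume (C2). For every $\xi\in\Xi$, the sum (3.1) is a convex combination, its $h$th block $\hat x_h(\xi)$ depends only on $\xi^h$, and:*

$$
f_h(\hat x(\xi),\xi)\le\sum_z\pi(z,\xi)\,f_h(x^u(z),z),\qquad h=1,\dots,H
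\tag{3.2}
$$

PROOF Fix $\xi$ and a node $\nu$ of stage $i\ge0$. Summing successively over $z_H,z_{H-1},\dots,z_{i+1}$ and applying (2.1) at each step gives:

$$
\sum_{z\succeq\nu}\pi(z,\xi)=\pi_i(\nu,\xi),\qquad\sum_{z\succeq\nu}\pi(z,\xi)\,z_j=\pi_i(\nu,\xi)\,\xi_j\quad(j>i)
$$

For $i=0$, this says that the weights sum to one and that $\sum_z\pi(z,\xi)\,z=\xi$. For $i\ge1$, multiply both identities by $x^u_i(\nu)$ and sum over the nodes $\nu$ of stage $i$:

$$
\hat x_i(\xi)=\sum_\nu\pi_i(\nu,\xi)\,x^u_i(\nu),\qquad\sum_z\pi(z,\xi)\,x^u_i(z^i)\otimes z_j=\hat x_i(\xi)\otimes\xi_j\quad(j>i)
$$

Hence $\hat x_i(\xi)$ depends only on $\xi^i$, and $\sum_z\pi(z,\xi)\,\Phi(x^u(z),z)=\Phi(\hat x(\xi),\xi)$. Convexity of $\phi_h$ yields (3.2). □

**THEOREM 3.2** *Assume (C1)–(C3), let $\boldsymbol\xi^u$ be as in Section 2, and let $\boldsymbol x^u$ be feasible in $\mathcal P^u$. Then the single strategy $\hat{\boldsymbol x}=\hat x(\boldsymbol\xi)$ is a version of $\mathrm E_P(\boldsymbol x^u\mid\mathcal F)$ for every $P\in\mathcal A$. It is feasible in $\mathcal P$ and satisfies:*

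$$
\mathrm E_P\big(c(\hat{\boldsymbol x},\mathrm E_P(\hat{\boldsymbol x}))\big)\le\mathrm E_P\big(c(\boldsymbol x^u,\mathrm E_P(\boldsymbol x^u))\big)\qquad\forall P\in\mathcal A
\tag{3.3}
$$

*In particular, (1.1) holds if $\boldsymbol x^u$ solves $\mathcal P^u$.*

PROOF The first claim is immediate from (2.2) and (3.1). By Lemma 3.1, $\hat{\boldsymbol x}$ is adapted, non-negative and bounded, so it belongs to $X(\mathbb F)$. By continuity, all integrands below are bounded. Fix $P\in\mathcal A$.

*Constraints.* Fix $h$ and a component $f$ of $f_h$. For each node $\nu$ of stage $h$, put:

$$
\boldsymbol s_\nu=\sum_{z\succeq\nu}\pi(z,\boldsymbol\xi)\,f(x^u(z),z)
$$

Since $\{\boldsymbol\xi^{u,h}=\nu\}\in\mathcal F^u_h$, formula (2.2) and the feasibility of $\boldsymbol x^u$ give:

$$
\mathrm E_P(\boldsymbol s_\nu)=\mathrm E_P\big(1_{\{\boldsymbol\xi^{u,h}=\nu\}}\,f(\boldsymbol x^u,\boldsymbol\xi^u)\big)\le0
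$$

Every term of $\boldsymbol s_\nu$ contains the same $\mathcal F_h$-measurable factor $\pi_h(\nu,\boldsymbol\xi)\ge0$. The remaining factors are functions of $\boldsymbol\xi_{h+1},\dots,\boldsymbol\xi_H$, so they are independent of $\mathcal F_h$ by (C3). Therefore:

$$
\mathrm E_P(\boldsymbol s_\nu\mid\mathcal F_h)=r_\nu\,\pi_h(\nu,\boldsymbol\xi)\qquad\text{for some constant }r_\nu
\tag{3.4}
$$

This random variable has constant sign and a nonpositive mean, so it is nonpositive almost surely. Summing over $\nu$ and using (3.2), we obtain:

$$
\mathrm E_P\big(f(\hat{\boldsymbol x},\boldsymbol\xi)\mid\mathcal F_h\big)\le\sum_\nu\mathrm E_P(\boldsymbol s_\nu\mid\mathcal F_h)\le0\qquad P\text{-a.s.}
$$

As $P$, $h$ and $f$ were arbitrary, $\hat{\boldsymbol x}$ is feasible in $\mathcal P$.

*Cost.* By the first claim, $\hat{\boldsymbol x}$ and $\boldsymbol x^u$ have the same mean $\bar x$ under $P$. Condition (C1) and formula (2.2) give:

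$$
c(\hat{\boldsymbol x},\bar x)\le\sum_z\pi(z,\boldsymbol\xi)\,c(x^u(z),\bar x)=\mathrm E_P\big(c(\boldsymbol x^u,\bar x)\mid\mathcal F\big)
$$

Taking expectations proves (3.3). If $\boldsymbol x^u$ solves $\mathcal P^u$, the supremum over $P$ in (3.3) yields the right inequality of (1.1). The left inequality holds because $\hat{\boldsymbol x}$ is feasible. □

**REMARK 3.3** Theorem 3.2 contains Theorem 5.4 of KPRF and uses none of their lemmas. Lemma 3.1 does the work of their relations (5.2a) and (5.2c) and of their Lemmas 5.2 and 5.3, by a single summation over the tree. The sign argument around (3.4) replaces the space of dual strategies, the Lagrangian reformulation in their Lemma 4.2, the transfer of multipliers in their relation (5.2b), and the chain of min–max inequalities. It involves no division by node probabilities, so nodes of probability zero need no separate treatment.

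## 4 THE ROLE OF SERIAL INDEPENDENCE

Serial independence entered the proof only through (3.4). For two common kinds of constraint this step can be skipped.

**COROLLARY 4.1** *Theorem 3.2 holds without the independence requirement in (C3), for the same process $\boldsymbol\xi^u$ defined by (2.2), provided that each component $f$ of each $f_h$ satisfies one of the following conditions:*

- *(i) $f(x,\xi)$ depends only on $(x^h,\xi^h)$;*
- *(ii) $h=1$ and $\boldsymbol\xi_1$ is deterministic.*

PROOF Only the constraints need to be checked again. By (2.2) and (3.2):

$$
f(\hat{\boldsymbol x},\boldsymbol\xi)\le\mathrm E_P\big(f(\boldsymbol x^u,\boldsymbol\xi^u)\mid\mathcal F\big)\qquad P\text{-a.s.}
$$

In case (i), $f(\boldsymbol x^u,\boldsymbol\xi^u)$ is $\mathcal F^u_h$-measurable, so feasibility in $\mathcal P^u$ makes it nonpositive almost surely. The same is then true of $f(\hat{\boldsymbol x},\boldsymbol\xi)$. In case (ii), $\mathcal F_1$ is trivial, and taking expectations gives $\mathrm E_P(f(\hat{\boldsymbol x},\boldsymbol\xi))\le\mathrm E_P(f(\boldsymbol x^u,\boldsymbol\xi^u))\le0$. □

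The mean-variance problem of KPRF, with their index benchmark, meets these conditions. Its balance, budget and wealth equations and its benchmark updates are of type (i). Its return target is of type (ii), because the first return refers to an interval of length zero. The corollary concerns the tree of Section 2, which is built on the returns themselves. It makes no claim about trees built on the noise of an autoregressive model, a representation considered in Remark 5.5 of KPRF.

**REMARK 4.2** For general conditional constraints, independence cannot simply be dropped. Take $H=2$, $N=1$, $\Xi=[0,1]^2$ and the single simplex $[0,1]$ at every node. Under the only model, let $\boldsymbol\xi_1$ be uniform on $\{0,\tfrac12,1\}$ and let $\boldsymbol\xi_2=1_{\{\boldsymbol\xi_1=1/2\}}$. Minimize $\mathrm E(\boldsymbol x_1^2)$ subject to $\mathrm E(\boldsymbol\xi_2-\boldsymbol x_1\mid\mathcal F_1)\le0$.

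The constraint reads $\boldsymbol x_1\ge\boldsymbol\xi_2$, so $\inf\mathcal P=1/3$. On the tree, $\boldsymbol\xi^u_2=\boldsymbol\xi_2$ has conditional mean $1/3$ at both first-stage nodes. Hence $\boldsymbol x^u_1=1/3$ is optimal and $\inf\mathcal P^u=1/9$. The decision $\hat{\boldsymbol x}_1=1/3$ is infeasible in $\mathcal P$, and (1.1) fails.

### Concluding remarks

Under (C1)–(C3), the bound of KPRF follows from two properties of the tree weights. They reproduce each return as a barycenter, which gives the pathwise inequality (3.2). They also factor over the stages, which gives non-anticipativity and, together with serial independence, the conditional constraints. The argument treats one model at a time, so it applies to any ambiguity set and compares the costs under each model separately.
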